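# A ONE-STEP PROOF OF THE ENTROPY RATE FOR MINIMUM DISTANCE ESTIMATES IN REGRESSION TYPE PROBLEMS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Nicoleris and Yatracos (1997) that bounds the $L_1$-error of their minimum distance estimator in terms of Kolmogorov's entropy. The estimator and the assumptions are unchanged. A distant candidate can be preferred to a close one only if an average of bounded i.i.d. variables with positive mean fails to be positive, so one application of Hoeffding's inequality suffices. No empirical norm, conditioning on the design or uniform deviation bound is needed. The corollaries on dimensionality reduction and optimality are also proved.

*Key words and phrases.* Minimum distance estimation, nonparametric regression, Kolmogorov's entropy, dimensionality reduction principle.

## 1. Introduction.

Let $(\mathbf X_1,Y_1),\ldots,(\mathbf X_n,Y_n)$ be independent copies of $(\mathbf X,Y)$, where $\mathbf X$ has an unknown density $g$ on $[0,1]^d$. Given $\mathbf X=\mathbf x$, the response $Y$ has density $f(y\mid\mathbf x,\theta(\mathbf x))$ with respect to a $\sigma$-finite measure $\nu$. The function $\theta$ is to be estimated. It need not be a conditional mean or quantile, and is called a *regression type function*.

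Nicoleris and Yatracos (1997), hereafter NY, select an estimate by a minimum distance criterion from a discretization of the parameter space, with radius of order $a_n$ and cardinality $N(a_n)$. Their main result, Theorem 5.1, gives the $L_1$-rate $a_n\sim\{\log N(a_n)/n\}^{1/2}$. For sums or products of $q$-smooth functions of at most $r$ variables this is $n^{-q/(2q+r)}$, as predicted by the dimensionality reduction principle of Stone (1985).

Their proof has four stages. The $L_1$-distance is compared with its empirical version, uniformly over the discretization (their Proposition 3.1). The empirical distance is bounded by a supremum involving the responses (their Lemma 5.1). That supremum is controlled, conditionally on the design, by a second concentration argument (their Lemma 3.1). Finally the bounds are combined and the conditioning is removed.

The closest later result is Theorem 6.1 of Li, Neykov and Balakrishnan (2022). It is an oracle inequality for essentially the same criterion, and the rate can be deduced from it. They describe their analysis as inspired by that of Yatracos (1985), which is also the textbook one [Devroye and Lugosi (2001), Chapter 6]. Carried out for the present criterion, the textbook analysis first bounds the error, for every sample, by three times the approximation error plus two suprema. One supremum compares empirical and true probabilities. The other, which arises because $g$ is unknown, compares the empirical and true designs. Each is then bounded in probability.

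In this paper the error is never bounded by a supremum. Instead, the probability that one fixed distant candidate is selected is bounded directly (Proposition 3.1). The fluctuations of the design and of the responses, for both that candidate and its competitor, enter through a single i.i.d. average. Its mean is computed in one display, and summing over the candidates proves the theorem. The contribution is this shorter route; the rate and the form of the oracle inequality are known.

Section 2 gives the setting and the sources of the ideas used. Section 3 states the basic proposition, Section 4 the discretization and Section 5 the theorem and its corollaries. Proofs are in the Appendix, and the first two of them are the entire proof of the theorem.

## 2. Definitions, models and assumptions. Related methods.

Write $\|\cdot\|$ for the $L_1(d\mathbf x)$-norm and $\|\cdot\|_\infty$ for the sup-norm. As in NY, $z_n\sim w_n$ means that the two sequences have the same order. A set is *$\varepsilon$-dense* for $\Theta$ if each element of $\Theta$ is within sup-norm distance $\varepsilon$ of one of its members. All functions are measurable, and $f$ is jointly measurable. The letter $C$ denotes constants that depend on neither $n$ nor $\theta$.

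Fix $q=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$, a constant $L>0$ and a compact set $G_0\subset R$. The class $\Theta_{q,m}$ consists of the functions from $[0,1]^m$ to $G_0$ whose partial derivatives of order $p$ are Hölder continuous with exponent $\alpha$ and constant $L$.

A *ridge component* is a function $\psi(\mathbf b^T\mathbf x)$, with $\mathbf b$ a unit vector and $\psi\in\Theta_{q,1}$. Here the domain of $\psi$ is taken to be $[-d,d]$, so that the composition is defined. An *interaction* is an element of $\Theta_{q,m}$, $2\le m\le d-1$, applied to $m$ distinct coordinates. In the four models of NY, $\theta$ is, respectively:

1. a sum of $q$-smooth functions of single coordinates and of interactions (model I);
2. one ridge component (model II);
3. a sum of ridge components and interactions (the additive supermodel);
4. a product of ridge components and interactions (the multiplicative supermodel).

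The numbers of components are known or have known bounds, and interactions may be absent. The *dimension* $r$ of a model is the largest number of arguments allowed in a component, a ridge component counting as one.

Let $G$ be a compact set containing the values of the functions in the model and in its discretization. The assumptions are those of NY, for all $\mathbf x$ and all $s,t\in G$.

(A1) $c_1|s-t|\le\int|f(y\mid\mathbf x,s)-f(y\mid\mathbf x,t)|\,d\nu(y)\le c_2|s-t|$, where $c_1,c_2>0$.

(A2) The function $f$ is known.

(A3) $0<A\le g\le B<\infty$.

(A4) $K\big(f(\cdot\mid\mathbf x,s),f(\cdot\mid\mathbf x,t)\big)\le c_3(s-t)^2$, where $K$ is the Kullback information.

Assumption (A4) is used only for optimality.

DEFINITION 2.1. A sequence $a_n\downarrow0$ is an *upper rate in probability* for $\hat\theta_n$ over $\Theta$ if

$$\lim_{\gamma\to\infty}\limsup_{n}\sup_{\theta\in\Theta}P[\|\hat\theta_n-\theta\|>\gamma a_n]=0.$$

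The estimator is *optimal in probability* if also

$$\lim_{\gamma\to0}\liminf_{n}\inf_{T_n}\sup_{\theta\in\Theta}P[\|T_n-\theta\|>\gamma a_n]=1,\tag{2.1}$$

where $T_n$ ranges over all estimators. It is *risk optimal* if $\sup_\theta E\|\hat\theta_n-\theta\|$ and $\inf_{T_n}\sup_\theta E\|T_n-\theta\|$ are both of order $a_n$.

Several ideas used below come from earlier work. The separating sets are due to Yatracos (1985), and the identity they satisfy to Scheffé (1947). Comparing candidates in pairs and adding the error probabilities goes back to Le Cam (1973) and Birgé (1983). Mahalanabis and Štefankovič (2008) observed that a candidate need only be tested on the sets that separate it from the others. Residuals of the form (3.3), with the bounds on their means used here, occur in Chen [(2023), Lemma 1]. That paper builds on Baraud (2021) and studies a different estimator, for a Gaussian model, by empirical process methods. Here the pairwise argument is applied to the original criterion of NY, with no change to the estimator.

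The only concentration result needed is the following.

HOEFFDING'S INEQUALITY [Hoeffding (1963)]. *Let $\bar W$ be the average of $n$ independent variables with values in $[-b,b]$. For $t>0$, each of the events $\bar W-E\bar W\ge t$ and $\bar W-E\bar W\le-t$ has probability at most $\exp\{-nt^2/(2b^2)\}$.*

## 3. A result for a general parameter space.

Let $\theta$ be any $G$-valued function, and let $\Theta_n=\{\theta_1,\ldots,\theta_N\}$, $N\ge2$, be any set of such functions. For a $G$-valued $u$ put $f_u(y\mid\mathbf x)=f(y\mid\mathbf x,u(\mathbf x))$, and let $P_u$ be the law with density $g(\mathbf x)f_u(y\mid\mathbf x)$. The observations have law $P_\theta$. The total variation distance is

$$\rho(u,v)=\sup_S|P_u(S)-P_v(S)|=\frac12\iint|f_u-f_v|\,g\,d\nu\,d\mathbf x.\tag{3.1}$$

Let $\mathscr S$ consist of the sets

$$S_{k,m}=\{(\mathbf x,y):f_{\theta_k}(y\mid\mathbf x)>f_{\theta_m}(y\mid\mathbf x)\},\qquad 1\le k<m\le N,$$

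and their complements. It has at most $N^2$ members. For distinct $u,v\in\Theta_n$ it contains $\{f_v>f_u\}$ or $\{f_v\ge f_u\}$. Since $(f_v-f_u)g$ integrates to zero, either of these sets $S$ satisfies

$$P_v(S)-P_u(S)=\rho(u,v).\tag{3.2}$$

Define the residual

$$Z_{u,S}(\mathbf x,y)=I_S(\mathbf x,y)-\int I_S(\mathbf x,y')f_u(y'\mid\mathbf x)\,d\nu(y').\tag{3.3}$$

It takes values in $[-1,1]$, and $EZ_{u,S}(\mathbf X,Y)=P_\theta(S)-P_u(S)$. Finally, put

$$\bar Z_{u,S}=\frac1n\sum_{i=1}^nZ_{u,S}(\mathbf X_i,Y_i),\qquad D_n(u)=\max_{S\in\mathscr S}\bar Z_{u,S}.$$

PROPOSITION 3.1. *If $u,v\in\Theta_n$, $t>0$ and $\rho(u,\theta)\ge3\rho(v,\theta)+t$, then*

$$P[D_n(u)\le D_n(v)]\le N^2e^{-nt^2/8}.$$

## 4. Discretization.

The theorem holds for any discretization. This section is needed only to evaluate the rate in the four models, and its construction is that of NY.

The following bound of Kolmogorov and Tikhomirov (1959) is used: *for $0<a\le1$, the class $\Theta_{q,m}$ has an $a$-dense subset with at most $\exp(Ca^{-m/q})$ elements.* By rescaling, the same holds on $[-d,d]$.

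The usual requirement in this bound, that all derivatives of order at most $p$ be uniformly bounded, holds automatically. Indeed, each Taylor polynomial of degree $p$ differs from its function by a bounded amount on the cube. It is therefore bounded there, and so are its coefficients.

LEMMA 4.1. *Let $\Theta$ be one of the four models, with dimension $r$, and let $0<a,\eta\le1$. There is a set of $N$ functions with values in $G$ that is $C(a+\eta^{\min(q,1)})$-dense for $\Theta$ and satisfies*

$$\log N\le C\{a^{-r/q}+\log(1/\eta)\}.$$

Here $\eta$ is the mesh of a grid of directions. NY assume $q\ge1$ for ridge components and take $\eta=n^{-1/2}$. Their radius is thus $c(a+\zeta n^{-1/2})$, where $\zeta=1$ if there are ridge components and $\zeta=0$ otherwise.

## 5. The estimate and its rates of convergence.

DEFINITION 5.1. The *minimum distance estimator* $\hat\theta_n$ is any measurable minimizer of $D_n$ over $\Theta_n$.

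This is exactly the estimator of NY. Let $A_{k,m,i}=\{y:(\mathbf X_i,y)\in S_{k,m}\}$. Since $Z_{u,S^c}=-Z_{u,S}$,

$$D_n(u)=\max_{k<m}\frac1n\left|\sum_{i=1}^n\Big(I_{A_{k,m,i}}(Y_i)-\int_{A_{k,m,i}}f(y\mid\mathbf X_i,u(\mathbf X_i))\,d\nu(y)\Big)\right|,$$

which is the criterion in their Definition 5.1. It does not involve $g$, and by (A2) it is a statistic.

THEOREM 5.1. *Assume* (A1)–(A3).

(a) *If $\min_{v\in\Theta_n}\|v-\theta\|_\infty\le\varepsilon$, then for every $n$ and every $t>0$,*

$$P\left[\|\hat\theta_n-\theta\|\ge\frac{3c_2\varepsilon+2t}{c_1A}\right]\le N^3e^{-nt^2/8}.$$

(b) *Let $\Theta$ be one of the four models, or any other class of $G$-valued functions. Let $\Theta_n$ be $c(a_n+\zeta n^{-1/2})$-dense for $\Theta$, with cardinality $N(a_n)$, where $\zeta\in\{0,1\}$, $a_n\downarrow0$, $n^{-1/2}=o(a_n)$ and*

$$a_n\sim\left\{\frac{\log N(a_n)}n\right\}^{1/2}$$

*(it is enough that $\log N(a_n)=O(na_n^2)$). Then, for some $C$ and all large $n$,*

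$$\sup_{\theta\in\Theta}P[\|\hat\theta_n-\theta\|>Ca_n]\le e^{-na_n^2}\longrightarrow0.\tag{5.1}$$

*In particular, $\hat\theta_n$ is uniformly consistent in $L_1$, with upper rate in probability $a_n$.*

Part (b) contains Theorem 5.1 of NY. The next two statements give their corollaries.

COROLLARY 5.1. *Assume* (A1)–(A3). *Let $\Theta$ be one of the four models, with dimension $r$, and put $a_n=n^{-q/(2q+r)}$. Take $\Theta_n$ from Lemma 4.1 with $a=a_n$ and $\eta=a_n^{1/\min(q,1)}$; when $q\ge1$, $\eta=n^{-1/2}$ may be used instead. Then* (5.1) *holds, $\sup_\theta E\|\hat\theta_n-\theta\|=O(a_n)$, and for each $\theta\in\Theta$, almost surely $\|\hat\theta_n-\theta\|\le Ca_n$ for all large $n$.*

COROLLARY 5.2. *If in addition* (A4) *holds and $G_0$ has an interior point, then $\hat\theta_n$ is optimal in probability and risk optimal.*

The condition on $G_0$ is implicit in NY, since without it every component is constant.

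REMARK 5.1. The upper bound $B$ in (A3) is not used. Part (a) does not require $\theta$ to belong to a model, so it also covers misspecification.

REMARK 5.2. The proof of Proposition 3.1 applies to arbitrary conditional densities. Li, Neykov and Balakrishnan (2022) define a separating set for each pair of candidates; counting both orders and complements gives at most $2N^2$ sets. Summing over $u$, with $t=\{32\log(N/\delta)/n\}^{1/2}$, shows that with probability at least $1-\delta$,

$$2\rho(\hat\theta_n,\theta)\le3\min_{v\in\Theta_n}2\rho(v,\theta)+12\{\log(N/\delta)/n\}^{1/2}.$$

Thus the same argument proves their Theorem 6.1, with $12$ in place of $14$.

## APPENDIX

PROOF OF PROPOSITION 3.1. The hypothesis forces $u\ne v$, so we may fix $S\in\mathscr S$ satisfying (3.2). If $D_n(u)\le D_n(v)$, then

$$\bar Z_{u,S}-\bar Z_{v,S'}\le0\quad\text{for some }S'\in\mathscr S.$$

For each fixed $S'$ the left side is an average of $n$ i.i.d. variables in $[-2,2]$. Its mean is

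$$\begin{aligned}
&(P_v-P_u)(S)+(P_\theta-P_v)(S)-(P_\theta-P_v)(S')\\
&\qquad\ge\rho(u,v)-2\rho(v,\theta)\ \ge\ \rho(u,\theta)-3\rho(v,\theta)\ \ge\ t.
\end{aligned}$$

By Hoeffding's inequality the average is nonpositive with probability at most $e^{-nt^2/8}$. There are at most $N^2$ choices of $S'$. □

PROOF OF THEOREM 5.1. (a) Fix $v\in\Theta_n$ with $\|v-\theta\|_\infty\le\varepsilon$. By (3.1), (A1) and (A3),

$$2\rho(v,\theta)\le c_2\varepsilon,\qquad 2\rho(u,\theta)\ge c_1A\|u-\theta\|\quad(u\in\Theta_n).$$

Hence Proposition 3.1 applies to every $u\in\Theta_n$ with $c_1A\|u-\theta\|\ge3c_2\varepsilon+2t$, and gives

$$P[\hat\theta_n=u]\le P[D_n(u)\le D_n(v)]\le N^2e^{-nt^2/8}.$$

There are at most $N$ such $u$.

(b) For all large $n$ we may take $\varepsilon=2ca_n$, and $\log N(a_n)\le\kappa na_n^2$ for a constant $\kappa$. Apply (a) with $t=\{8(3\kappa+1)\}^{1/2}a_n$. The bound $e^{-na_n^2}$ tends to zero because $n^{-1/2}=o(a_n)$. □

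The remaining proofs concern only the discretization and the corollaries.

PROOF OF LEMMA 4.1. There are finitely many ways to choose the number of components, their types and their coordinates. It suffices to treat one choice and take the union of the resulting sets.

Replace each component function by a nearest element of an $a$-dense subset of its class. Replace each direction $\mathbf b$ by a nearest point $\mathbf b'$ of the grid $(\eta\mathbb Z)^d\cap[-1,1]^d$, which has at most $(3/\eta)^d$ points. The number of functions so obtained satisfies the stated bound. Their values are values of constant members of the model, and so lie in $G$.

We have $|\mathbf b^T\mathbf x-\mathbf b'^T\mathbf x|\le d\eta$, and the members of $\Theta_{q,1}$ are uniformly Hölder continuous of order $\min(q,1)$. Each component therefore changes by at most $a+C\eta^{\min(q,1)}$. A sum or product of a bounded number of bounded terms is Lipschitz in those terms, which gives the stated radius. □

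PROOF OF COROLLARY 5.1. For either choice of $\eta$ the radius is $O(a_n)$, and

$$\log N=O(a_n^{-r/q}+\log n)=O(na_n^2),$$

because $a_n^{-r/q}=na_n^2=n^{r/(2q+r)}$. Hence (5.1) holds. For large $n$ the risk is at most $Ca_n+\operatorname{diam}(G)e^{-na_n^2}=O(a_n)$. Since $\sum_ne^{-na_n^2}<\infty$, the Borel–Cantelli lemma gives the last assertion. □

PROOF OF COROLLARY 5.2. Only the lower bounds remain. The argument is the standard one with a cube of perturbations and Fano's inequality [compare Stone (1982) and Yatracos (1988)]. Fano's inequality is used in the neighborhood form of Duchi and Wainwright (2013), and is derived below.

Put $\ell=\lceil12n^{1/(2q+r)}\rceil$ and $M=\ell^r$. Divide $[0,1]^r$ into $M$ cubes of side $1/\ell$, with lower corners $\mathbf z_j$. Fix an infinitely differentiable $\varphi:R^r\to[0,1]$, supported in $(0,1)^r$, with $J=\int\varphi>0$. For $\sigma\in\{-1,1\}^M$ define

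$$\phi_\sigma(\mathbf z)=\ell^{-q}\sum_{j=1}^M\sigma_j\varphi(\ell(\mathbf z-\mathbf z_j)).$$

The summands have disjoint supports. Thus the derivatives of $\phi_\sigma$ of orders $p$ and $p+1$ are bounded by $C\ell^{-\alpha}$ and $C\ell^{1-\alpha}$, respectively. Over a distance $h$, a derivative of order $p$ changes by at most $C\ell^{-\alpha}\min(1,\ell h)\le Ch^\alpha$.

Let $w\ne0$ be an interior point of $G_0$. Take one component with $r$ arguments equal to $w$ plus a small multiple of $\phi_\sigma$, using a coordinate direction if it is a ridge component. Take all other components equal to $w$. In each model this shows that there is a constant $t_0\in G$ such that

$$\theta_\sigma(\mathbf x)=t_0+\beta\phi_\sigma(\mathbf z)$$

belongs to $\Theta$ for all $\sigma$ and all $0<\beta\le\beta_0$. Here $\mathbf z$ consists of $r$ coordinates of $\mathbf x$, and $\beta_0$ does not depend on $n$. If $H$ is the Hamming distance, then

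$$\|\theta_\sigma-\theta_\tau\|=2\beta J\ell^{-q}H(\sigma,\tau)/M.$$

Given an estimator $T_n$, let $\hat\sigma$ minimize $\|T_n-\theta_\tau\|$ over $\tau$. By the triangle inequality, $\|T_n-\theta_\sigma\|\le\beta J\ell^{-q}/4$ implies the event

$$F=\{H(\hat\sigma,\sigma)\le M/4\}=\Big\{M^{-1}\sum_j\hat\sigma_j\sigma_j\ge1/2\Big\}.$$

Let $\sigma$ be uniformly distributed. Denote by $\Pi$ the joint law of $\sigma$ and a sample from $P_{\theta_\sigma}$. Denote by $\Pi_0$ the joint law of $\sigma$ and an independent sample from $P_{t_0}$. Hoeffding's inequality, applied to the $\sigma_j$ with the sample fixed, gives $\Pi_0(F)\le e^{-M/8}$. By (A4),

$$K(\Pi,\Pi_0)\le c_3n\beta^2\ell^{-2q}\le c_3\beta^2M.$$

Jensen's inequality on $F$ and on $F^c$ gives

$$K(\Pi,\Pi_0)\ge\Pi(F)\log\frac{\Pi(F)}{\Pi_0(F)}+\Pi(F^c)\log\frac{\Pi(F^c)}{\Pi_0(F^c)}\ge\frac M8\Pi(F)-\log2.$$

Since $\ell^{-q}\ge13^{-q}a_n$, it follows that

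$$\inf_{T_n}\sup_{\theta\in\Theta}P\left[\|T_n-\theta\|>\frac{\beta J}{4\cdot13^q}\,a_n\right]\ge1-8c_3\beta^2-\frac{8\log2}M.$$

Letting $n\to\infty$ and then $\beta\to0$ proves (2.1). For a fixed small $\beta$ the right side is at least $1/4$ for every $n$, because $M\ge12$. Markov's inequality then gives the lower bound on the risk. □

## REFERENCES

BARAUD, Y. (2021). Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields* **180** 799–846.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

CHEN, J. (2023). Robust nonparametric regression based on deep ReLU neural networks. arXiv:2310.20294.

DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

DUCHI, J. C. and WAINWRIGHT, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

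HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

KOLMOGOROV, A. N. and TIKHOMIROV, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14** 3–86.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

LI, M., NEYKOV, M. and BALAKRISHNAN, S. (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electron. J. Statist.* **16** 3937–3972. (Theorem numbering as in arXiv:2103.07095.)

MAHALANABIS, S. and ŠTEFANKOVIČ, D. (2008). Density estimation in linear time. In *Proceedings of the 21st Conference on Learning Theory.* arXiv:0712.2869.

NICOLERIS, T. and YATRACOS, Y. G. (1997). Rates of convergence of estimates, Kolmogorov's entropy and the dimensionality reduction principle in regression. *Ann. Statist.* **25** 2493–2511.

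SCHEFFÉ, H. (1947). A useful convergence theorem for probability distributions. *Ann. Math. Statist.* **18** 434–438.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

YATRACOS, Y. G. (1988). A lower bound on the error in nonparametric regression type problems. *Ann. Statist.* **16** 1180–1187.
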